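# Tight Generalisation Bounds for Wide Shallow Networks, and When They Cease to Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the risk of a deterministic network, trained by gradient descent on all of the available data, can be certified from those data alone. For wide single-hidden-layer "erf" networks trained on the squared loss, and for kernel machines, the answer has a sharp threshold. With $m$ examples and at most $m^{2-\varepsilon}$ effective epochs, a bound computed from coupled training runs is valid for every distribution. It also converges to the true risk for every distribution, up to ties at an inverse-polynomial margin. From $m^{2+\varepsilon}$ epochs onwards no such bound exists: for every valid bound there is a distribution on which the network is almost perfect and the bound is no better than chance. For kernel ridge regression, ordinary leave-one-out cross-validation attains the threshold.

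## 1 Introduction

Most generalisation bounds for overparameterised networks are vacuous, and most of the exceptions concern a randomised or compressed network. Biggs and Guedj (2022) obtained non-vacuous bounds for the deterministic output of training. They compare a shallow network with a *coupled* one, trained in the same way on part of the sample. They propose the observed stability of training as the explanation of generalisation, and ask when and why it occurs and whether the coupling can use the sample more efficiently. Their bounds exceed the test error by factors of about three to fourteen.

Behind these questions lies a more basic one. If a trained network generalises, can this always be certified from the training set? Nagarajan and Kolter (2019) showed that uniform convergence cannot always do so. That leaves open bounds which exploit the training algorithm, as coupled bounds do.

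We settle the question for gradient descent on the squared loss in the wide-network regime. The answer depends on the length of training. Certification is possible, with vanishing slack, long after the network has become able to memorise individual examples. Beyond a precise polynomial horizon it is impossible by any method.

**Setting.** Examples $z=(x,y)$ have labels $y\in\{\pm1\}$, and $S\sim\mathcal D^m$. A learning rule maps each sample of size at most $m$, regardless of its order, to a real-valued predictor $f_S$. We write
$$L_\theta(f):=\mathbb P_{\mathcal D}\{yf(x)\le\theta\},\qquad L:=L_0 .$$
A *$\delta$-certificate* for the rule is a function $\mathcal B$ such that $\mathbb P\{L(f_S)\le\mathcal B(S)\}\ge1-\delta$ for every $\mathcal D$. It may be randomised, depend on the rule and its initialisation, and retrain without limit. It has no additional data.

We measure training by the *effective number of epochs* $\tau$, the total step size applied to each example's gradient. Models are scaled to have gradients of norm at most one at initialisation. In the usual averaged-loss convention the training time is $m\tau$.

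**Overview of our contributions.** For $\tau\le m^{2-\varepsilon}$ we construct a certificate satisfying
$$L(F_S)\le\mathcal B(S)\le L_{2\gamma}(F_S)+o(1)$$
uniformly over all distributions and input dimensions. Here $F_S$ is the trained network and $\gamma$ is any fixed inverse power of $m$. By comparison, uniform stability gives a vanishing error term only for $\tau=o(1)$. For $\tau\ge m^{2+\varepsilon}$ we show that every certificate is forced to report $1/2-o(1)$ on some distribution where the risk is $o(1)$.

The mechanism differs from the usual one. A single example may move the weights, and the output, by a large amount. However, two typical examples interact only weakly when $\tau\ll m^2$. The output is then nearly a low-degree polynomial in the indicators recording which examples are present, and the *sign* of such a polynomial is stable however large its increments are.

**Outline.** Section 2 reviews earlier work and the results we use. Section 3 states the two theorems for networks. Section 4 treats kernel machines and gives a general form. Section 5 discusses scope, and Appendix A contains all proofs.

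## 2 Background and Related Work

**Coupled Priors.** The bounds of Biggs and Guedj (2022) build on the data-dependent priors of Dziugaite et al. (2021). They consist of twice the empirical error of a randomised proxy, plus a term measuring the distance between two coupled runs. Later bounds for deterministic networks use distances from initialisation (Lei and Xie, 2026), smoothness (Lemire Paquin et al., 2026), or disagreement with a certified surrogate (Bazinet et al., 2026). We know of no earlier bound for such networks that uses only the training set and converges to the risk on every distribution once examples can be memorised.

**Stability and Cross-Validation.** Rogers and Wagner (1978) and Devroye and Wagner (1979) gave distribution-free guarantees for leave-one-out estimates when predictions are stable. For kernel ridge regression and convex gradient descent, the standard uniform stability bounds are of order $\tau$ or larger (Bousquet and Elisseeff, 2002; Hardt et al., 2016). Sharper concentration (Feldman and Vondrák, 2019; Nguyen-Cung and Nguyen, 2026) therefore still needs $\tau=o(1)$.

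Patil et al. (2024) prove that leave-one-out is consistent for least-squares gradient descent with $\tau=O(1)$, under a transport inequality for the data. Results for very small ridge penalties assume random-matrix structure or concentration of the features (Patil et al., 2021; Misiakiewicz and Saeed, 2024). Bachmann et al. (2022) study leave-one-out for neural kernels.

**Impossibility Results.** Bartlett and Long (2021) rule out tight model-dependent bounds for least-norm interpolation. Gastpar et al. (2024a,b) rule out tight algorithm-independent bounds in overparameterised settings. They also relate the existence of tight algorithm-dependent bounds to stability, with hard instances such as linear classes over finite fields. We determine on which side gradient descent falls. Like theirs, our hard instances exploit having about as many examples as unknowns, the setting of the double-descent peak (Belkin et al., 2019).

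**Tools.** We use three published results.

**Theorem 2.1** (Kane, 2014). *For each $D$ there is $C_D$ such that the following holds. Let $P$ be a polynomial of degree at most $D$ on $\{0,1\}^r$, with $r\ge2$. Let $\sigma$ be uniform, and let $\sigma'$ differ from it in one uniformly chosen coordinate. Then for every $t$,*
$$\mathbb P\big\{\mathbf 1\{P(\sigma)>t\}\ne\mathbf 1\{P(\sigma')>t\}\big\}\le s_D(r):=C_D(\log 2r)^{C_D}/\sqrt r .$$

**Theorem 2.2** (Tropp, 2012). *Independent bounded random symmetric matrices $X_i$ satisfy* $\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}$.

**Theorem 2.3** (Szarek, 1991). *There are absolute $C,c>0$ such that, for $j\le n/2$, the $j$-th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cj/\sqrt n$ with probability at least $1-Ce^{-cj^2}$.*

## 3 Binary SHEL Networks

We use the single hidden erf layer (SHEL) network of Biggs and Guedj (2022), in the scaling of Jacot et al. (2018).

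**Definition 3.1** (Trained SHEL network). For $U\in\mathbb R^{K\times d}$, $v\in\mathbb R^K$ and $\beta>0$, let
$$F_{U,v}(x):=\frac{1}{c_\beta\sqrt K}\;v\cdot\operatorname{erf}\Big(\beta\frac{Ux}{\|x\|_2}\Big),\qquad c_\beta:=\sqrt{1+4\beta^2/\pi}.$$
An initialisation $(U^0,v^0)$ is *balanced* if the rows of $U^0$ come in equal pairs with output weights $+1$ and $-1$. The network $F_S$ results from $N$ steps of gradient descent on both layers, with objective $\frac12\sum_{(x,y)\in S}(F_{U,v}(x)-y)^2$ and step size $\eta\le1/m$. We put $\tau:=\eta N$. Runs on subsamples share $\eta$, $N$ and the initialisation.

A leave-one-out run sees $m-1$ examples, whereas the network to be certified has seen $m$. We close this gap by extrapolating in the sample size, as in the higher-order jackknife (Schucany et al., 1971).

**Definition 3.2** (Extrapolated leave-one-out error). For $0\le D<m$, let $J_i:=\{i+1,\dots,i+D\}$ modulo $m$. For a learning rule $f$, define
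$$\tilde f_i:=(D+1)\sum_{E\subseteq J_i}\frac{(-1)^{|E|}}{|E|+1}\,f_{S\setminus(\{i\}\cup E)},\qquad \hat L^D_\theta:=\frac1m\sum_{i=1}^m\mathbf 1\{y_i\tilde f_i(x_i)\le\theta\}.$$

The predictor $\tilde f_i$ does not use $z_i$. Order $D=0$ is ordinary leave-one-out, and $D=1$ gives $2f_{S\setminus\{i\}}-f_{S\setminus\{i,i+1\}}$.

**Theorem 3.3** (Tight certificates). *Fix $\beta>0$, $\varepsilon\in(0,1]$ and $A>0$, and put $D=1+\lceil40(A+10)/\varepsilon\rceil$. There is $C=C(\beta,\varepsilon,A)$ such that the following holds. Let $m>D$, $\gamma=m^{-A}$, $\tau\le m^{2-\varepsilon}$ and $K\ge m^{17+2A}$. For every input dimension, balanced initialisation and distribution, with probability at least $1-\delta$,*
$$L(F_S)\;\le\;\hat L^D_\gamma+\frac{C}{\delta\,m^{\varepsilon/21}}\;\le\;L_{2\gamma}(F_S)+\frac{2C}{\delta\,m^{\varepsilon/21}}.\tag{1}$$

**Theorem 3.4** (No certificates). *Fix $\beta,\varepsilon>0$. There is a sequence $o_m\to0$ such that the following holds. Let $\tau\ge m^{2+\varepsilon}$ and $K\ge(m\tau)^6$, and suppose that either*

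*(a) the initialisation is any fixed balanced one, and $d\ge K+m$; or*

*(b) the initialisation is balanced with independent $N(0,I_d)$ rows for distinct pairs, $d\ge m$ and $\tau\ge m^7$.*

*Then for every $\delta$-certificate $\mathcal B$ there is a distribution under which, with probability at least $1-\delta-o_m$,*
$$L_{1/2}(F_S)\le o_m\qquad\text{and}\qquad\mathcal B(S)\ge\tfrac12-o_m .$$
*In case (b), all probabilities include the initialisation, and the distribution does not depend on it.*

Case (a) shows that the exponent $2$ in Theorem 3.3 is optimal.

**Differences to Biggs and Guedj (2022).** Both certificates are computed from coupled runs. Theirs pays for the distance between the weights and loses a factor of two in de-randomisation. Ours has neither cost, so it remains tight when the network memorises noisy labels. Theirs holds for arbitrary weights and is numerically useful, while ours is specific to the training rule and asymptotic. Theorem 3.4 applies to their binary bound and to every possible refinement of its prior or coupling.

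## 4 Kernel Machines

Let $\Phi$ map inputs into the unit ball of a separable Hilbert space. This covers the normalised tangent kernels of deep and convolutional networks.

### 4.1 Spectral Filters

**Definition 4.1.** A *filter of horizon $\tau$* is a function $\psi$ that is holomorphic near the disc $\{|\zeta-m|\le m+1/\tau\}$, bounded by $3\tau$ on that disc, and real on the real axis. It defines the rule
$$f_S(x):=\Phi(x)^\top\psi(M_S)\sum_{(x',y')\in S}y'\Phi(x'),\qquad M_S:=\sum_{(x',y')\in S}\Phi(x')\Phi(x')^\top .$$

A filter of horizon $\tau$ also has every larger horizon. Gradient descent has $\psi(\zeta)=\eta\sum_{t<N}(1-\eta\zeta)^t$. It qualifies with $\tau=\eta N$, because $|1-\eta\zeta|\le1+1/N$ on the disc. Ridge regression has $\psi(\zeta)=1/(\zeta+\lambda)$ and qualifies with $\tau=2/\lambda$.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1]$ and $A>0$.*

*(i) Every filter of horizon $\tau\le m^{2-\varepsilon}$ satisfies (1), for every $\Phi$ and $\mathcal D$, with $C=C(\varepsilon,A)$.*

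*(ii) For ridge regression with $\lambda\ge2m^{\varepsilon-2}$, ordinary leave-one-out suffices. With $\gamma=m^{-\varepsilon/5}$ and probability at least $1-\delta$,*
$$L(f_S)\le\hat L^0_\gamma+\frac{C(\varepsilon)}{\delta\,m^{\varepsilon/41}}\le L_{2\gamma}(f_S)+\frac{2C(\varepsilon)}{\delta\,m^{\varepsilon/41}} .$$

*(iii) For $\Phi(x)=x$ on the unit sphere of $\mathbb R^m$ and $\tau\ge m^{2+\varepsilon}$, the conclusion of Theorem 3.4 holds for both gradient descent and ridge regression.*

The threshold comes from the next inequality. It bounds the correlation between two fresh examples under a Gaussian-process posterior.

**Lemma 4.3** (Weak interaction). *Let $\phi_1,\dots,\phi_n,\phi,\phi'$ be i.i.d. in the unit ball. Put $M=\sum_i\phi_i\phi_i^\top$ and $d_\lambda(\phi)=1+\phi^\top(M+\lambda)^{-1}\phi$. For every $\lambda>0$,*
$$\mathbb E\,\frac{\big(\phi^\top(M+\lambda)^{-1}\phi'\big)^2}{d_\lambda(\phi)\,d_\lambda(\phi')}\le\frac1n\sqrt{2+\frac{2\log(2n+2)}{\lambda}} .$$

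### 4.2 General Form

The passage from weak interaction to a certificate does not involve kernels.

**Definition 4.4.** Let $r\ge\max(2,D+1)$ and $k:=2r^2\le m$. Draw independently a base $S_0\sim\mathcal D^{m-k}$ and a pool $\mathcal P\sim\mathcal D^{2k}$. A rule is *$(r,D,\Delta,\alpha)$-polynomial* under $\mathcal D$ if the following holds with probability at least $1-\alpha$. For every $x$ there is a polynomial $p_x$ of degree at most $D$, in the membership indicators of $T\subseteq\mathcal P$, with
$$|f_{S_0\cup T}(x)-p_x(T)|\le\Delta\qquad\text{whenever }|T|\le k .$$

**Theorem 4.5.** *Let a rule be $(r,D,\Delta,\alpha)$-polynomial, with outputs bounded by $B\ge1$. Let $\gamma\in(0,1]$ satisfy $\Delta\le4^{-D}\gamma/32$. Then for every $\theta$,*
$$\mathbb E\big(L_{\theta-2\gamma}(f_S)-\hat L^D_\theta\big)_++\mathbb E\big(\hat L^D_\theta-L_{\theta+2\gamma}(f_S)\big)_+\le C'_D\Big(\alpha+s_D(r)\log\frac{5B}\gamma\Big),$$
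*where $C'_D$ depends only on $D$.*

The scale of the outputs enters only through a logarithm. This allows individual examples to have polynomially large influence.

**Proposition 4.6.** *Take $\varepsilon,A,D$ as in Theorem 3.3 and $r=\lfloor m^{\varepsilon/10}\rfloor$. For $m$ large in terms of $\varepsilon$ and $A$, every filter of horizon $m^{2-\varepsilon}$ is $(r,D,\Delta,\alpha)$-polynomial under every distribution, with*
$$\Delta\le C(\varepsilon,A)\,m^{-A-1},\qquad\alpha\le Cm^{-\varepsilon/20}\log^2m .$$

## 5 Discussion

**Stability.** Lemma A.1 and Proposition 4.6 say when and why coupled runs agree in this regime. Below the threshold, runs on neighbouring samples of size $m$ give the same label to almost every test point that is not nearly tied. This holds whether or not the data are easy, and does not require the weights to be close.

**The Hard Distributions.** Theorem 3.4 compares two families. In the first, each class lies extremely close to one of two parallel hyperplanes, and training recovers them. In the second, the two slabs are slightly thicker, and the interpolant tilts enough to predict at chance. The two families generate asymptotically indistinguishable samples.

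**Held-Out Data.** Reserving a test set always gives a certificate, but for a different network. Our results concern the network trained on all $m$ examples. Theorem 3.4 shows that the two problems really differ.

**Limitations.** We treat full-batch training on the squared loss, at widths where the network is close to its linearisation. Cross-entropy and feature learning remain open, although Theorem 4.5 applies to any rule satisfying Definition 4.4. The constants and rates are too weak for numerical use, and we report no experiments. The hard distributions depend on $m$, and in case (a) on the initialisation. For fixed $\beta$ and distributions independent of a Gaussian initialisation, we locate the threshold only between $m^2$ and $m^7$.

**Summary.** For wide shallow networks and kernel machines trained on the squared loss, distribution-free bounds can be asymptotically exact for up to about $m^2$ effective epochs. Beyond that horizon they cannot be guaranteed to beat chance, even when the predictor generalises.

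## A Proofs

### A.1 Proof of Theorem 4.5

Write $g_S(z):=yf_S(x)$ and $\tilde g_i(z):=y\tilde f_i(x)$. Throughout this subsection assume the hypotheses of the theorem, and put
$$\nu:=\alpha+32\cdot4^D\,s_D(r)\log(5B/\gamma).$$

**Lemma A.1** (Replacement). *Let $S,S'$ be $m$-samples taken at fixed positions of one i.i.d. sequence, sharing at least $m-2r$ examples. Let $z$ be independent of both. For every $\theta$, with probability at least $1-\nu$,*
$$|g_S(z)-\theta|\ge\gamma\quad\Longrightarrow\quad|g_{S'}(z)-g_S(z)|\le4^{-D-1}|g_S(z)-\theta| .$$

*Proof.* We group examples into blocks, following the idea of Peres (2004). Suppose the samples differ in $j\le2r$ examples. In the pool, set aside $r$ pairs of blocks of size $j$ and $k-rj$ further examples, all disjoint. For $\sigma\in\{0,1\}^r$, let $T(\sigma)$ contain the further examples and the block chosen by $\sigma$ from each pair. With $\sigma,\sigma'$ as in Theorem 2.1, the pair $(S_0\cup T(\sigma),S_0\cup T(\sigma'))$ has the law of $(S,S')$.

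Condition on $z$, and on a base and pool satisfying Definition 4.4. Then $P(\sigma):=y\,p_x(T(\sigma))$ has degree at most $D$ and $|P|\le B+1$. The function $h(t):=\operatorname{arsinh}((t-\theta)/\gamma)$ varies by at most $2\log(5B/\gamma)$ on $[-B-1,B+1]$. Integrating Theorem 2.1 against $h'(t)\,dt$ gives
$$\mathbb E|h(P(\sigma))-h(P(\sigma'))|\le2s_D(r)\log(5B/\gamma).$$

Put $\chi:=4^{-D}/16$. The function $h$ is $1/\gamma$-Lipschitz and $2\Delta/\gamma\le\chi$. Markov's inequality therefore gives $|h(g_S)-h(g_{S'})|\le2\chi$ with overall probability at least $1-\nu$. Since $|\sinh a'-\sinh a|\le(e^{|a'-a|}-1)\cosh a$,
$$|g_{S'}-g_S|\le(e^{2\chi}-1)\sqrt{\gamma^2+(g_S-\theta)^2}.$$
This is at most $4\chi|g_S-\theta|$ when $|g_S-\theta|\ge\gamma$. ∎

**Lemma A.2** (Extrapolation). *Let $J\subset V$ with $|J|=D$ and $|V|=2D+1$. For $T\subseteq V$ with $|T|=D+1$ and $|T\cap J|=j$, put $c_T=c_j:=(-1)^{D-j}/\binom Dj$. Every polynomial $p$ of degree at most $D$ on subsets of $V$ satisfies*
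$$(D+1)\sum_{E\subseteq J}\frac{(-1)^{|E|}}{|E|+1}\,p(J\setminus E)=\sum_{|T|=D+1}c_T\,p(T).$$
*Moreover $\sum_Tc_T=1$ and $\sum_T|c_T|\le4^D$.*

*Proof.* It suffices to take $p(T)=\mathbf 1\{I\subseteq T\}$ with $|I|=a\le D$. Since $\sum_e\binom ne(-1)^e/(e+1)=1/(n+1)$, the left side equals
$$\mathbf 1\{I\subseteq J\}\,\frac{D+1}{D+1-a}.$$
If $a=D$ and $|I\cap J|=j$, the right side is $(j+1)c_j+(D-j)c_{j+1}$. This is $0$ for $j<D$ and $D+1$ for $j=D$, as required.

For $a<D$, sum that identity over all $D$-sets containing $I$. Each $T\supseteq I$ is counted $D+1-a$ times, which gives the claim. The case $a=0$ gives $\sum_Tc_T=1$. Finally $|c_T|\le1$, and there are at most $4^D$ sets $T$. ∎

For $I\subseteq[m]$, let $S^I$ be $S$ with the examples in $I$ replaced by fresh copies.

**Lemma A.3** (Averaging). *Consider the estimator of Definition 3.2, of any order. Suppose that for all $|I|=r$ and $i\in I$, with probability at least $1-\nu'$,*
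$$|g_{S^I}(z_i)-\theta|\ge\gamma'\quad\Longrightarrow\quad(\tilde g_i(z_i)-\theta)(g_{S^I}(z_i)-\theta)>0.\tag{2}$$
*Then $\mathbb E(L_{\theta-\gamma'-\gamma}(f_S)-\hat L_\theta)_+$ and $\mathbb E(\hat L_\theta-L_{\theta+\gamma'+\gamma}(f_S))_+$ are each at most $\nu+\nu'+r^{-1/2}$.*

*Proof.* The estimator is the mean of its restrictions to the $r$-sets $I$. By convexity it suffices to treat one $I$.

Lemma A.1, centred at $\theta-\gamma'$, gives $\mathbb E(L_{\theta-\gamma'-\gamma}(f_S)-L_{\theta-\gamma'}(f_{S^I}))_+\le\nu$. The examples $(z_i)_{i\in I}$ are independent of $S^I$. So the fraction of them with $g_{S^I}(z_i)\le\theta-\gamma'$ differs from $L_{\theta-\gamma'}(f_{S^I})$ by at most $r^{-1/2}$ in expectation. Each such example has $\tilde g_i(z_i)\le\theta$ unless (2) fails. This proves the first bound.

For the second, $\tilde g_i(z_i)\le\theta$ implies $g_{S^I}(z_i)\le\theta+\gamma'$ unless (2) fails. Pass to $L_{\theta+\gamma'}(f_{S^I})$ as before, and apply Lemma A.1 centred at $\theta+\gamma'+\gamma$. ∎

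*Proof of Theorem 4.5.* Fix $|I|=r$ and $i\in I$. Let $V$ consist of the examples in $J_i$ and $D+1$ fresh ones. For $T\subseteq V$ put $S_T:=(S\setminus(\{i\}\cup J_i))\cup T$.

Place $V$ and $k-D-1$ of the common examples in a pool, padded with fresh examples. Let the other $m-k$ common examples be the base. The weights in Definition 3.2 have absolute sum less than $2^{D+1}$. By Definition 4.4 and Lemma A.2, with probability at least $1-\alpha$,
$$\Big|\tilde g_i(z_i)-\sum_{|T|=D+1}c_T\,g_{S_T}(z_i)\Big|\le(2^{D+1}+4^D)\Delta\le\gamma/8 .$$

Each $S_T$ in this sum has size $m$, omits $z_i$, and shares at least $m-2r$ examples with $S^I$. Apply Lemma A.1 to each pair $(S^I,S_T)$. Outside an event of probability $4^D\nu$, if $|g_{S^I}(z_i)-\theta|\ge\gamma$ then the sum is within $\frac14|g_{S^I}(z_i)-\theta|$ of $g_{S^I}(z_i)$. Thus (2) holds with $\gamma'=\gamma$ and $\nu'=\alpha+4^D\nu$, and Lemma A.3 finishes the proof. ∎

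### A.2 Proof of Lemma 4.3

The ratio in the lemma, which we call $c^2$, is a bounded continuous function of the Gram matrix. By projection and dominated convergence we may assume finite dimension. Put
$$R=(M+\lambda)^{-1},\qquad\kappa=\phi^\top R\phi',\qquad d=d_\lambda(\phi),\qquad d'=d_\lambda(\phi').$$
We bound $\mathbb E[c^2/d']$ and $\mathbb E[c^2d']$, then apply Cauchy–Schwarz.

Let $H$ be the Gram matrix of all $n+2$ vectors, with $\phi,\phi'$ listed first, and let $W=(I+H/\lambda)^{-1}$. By the Schur complement formula, the leading $2\times2$ block of $W$ is the inverse of $\left(\begin{smallmatrix}d&\kappa\\\kappa&d'\end{smallmatrix}\right)$. Hence
$$\frac{W_{12}^2}{W_{11}}=\frac{\kappa^2}{d'(dd'-\kappa^2)}\ge\frac{c^2}{d'} .$$
Since $0\preceq W\preceq I$, we have $\sum_jW_{1j}^2\le W_{11}$. Exchangeability gives
$$\mathbb E[c^2/d']\le1/(n+1).\tag{3}$$

Next let $\Sigma=\mathbb E\phi\phi^\top$. Averaging over $\phi'$ gives
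$$\mathbb E[c^2d']=\mathbb E[\phi^\top R\Sigma R\phi/d]\le\mathbb E\|R^{1/2}\Sigma R^{1/2}\|.$$
Put $a=1-1/e$ and $Y=an\Sigma-M$. We have $e^{-\phi\phi^\top}\preceq I-a\phi\phi^\top$, so $\log\mathbb Ee^{-\phi\phi^\top}\preceq-a\Sigma$. Theorem 2.2 gives $\mathbb E\operatorname{tr}(e^Y-I)\le0$. As in Hsu et al. (2012), we remove the dimension by subtracting the linear term:
$$\mathbb E\operatorname{tr}(e^Y-Y-I)\le-\mathbb E\operatorname{tr}Y\le n .$$

Let $t=\max(0,\lambda_{\max}(Y))$. The function $e^u-u-1$ is non-negative and at least $e^u/2-1$. So $\mathbb Ee^t\le2n+2$ and $\mathbb Et\le\log(2n+2)$. Moreover $an\Sigma\preceq M+tI\preceq(1+t/\lambda)(M+\lambda)$. Therefore
$$\mathbb E[c^2d']\le\frac2n\Big(1+\frac{\log(2n+2)}\lambda\Big).\tag{4}$$
The geometric mean of (3) and (4) gives the lemma. ∎

### A.3 Proof of Proposition 4.6

Let $\tau=m^{2-\varepsilon}$, $M=M_{S_0}$ and $R_\zeta=(M-\zeta)^{-1}$. Take $m\ge14$ large enough that $2k\le m$. For all $\lambda\ge1/\tau$, the bound in Lemma 4.3 is at most $\omega:=Cm^{-\varepsilon/2}\sqrt{\log m}$.

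**The contour.** Let $\mathcal C$ be the circle $|\zeta-m|=m+1/\tau$. On it, $|\zeta|^2\ge2m\operatorname{Re}\zeta$ and $1/\tau\le|\zeta|\le3m$. For $\mu\in[0,m]$ it follows that $|\zeta-\mu|^2\ge(1-\mu/m)|\zeta|^2+\mu^2$. Treating $\mu\le m/2$ and $\mu>m/2$ separately gives
$$|\zeta-\mu|\ge(|\zeta|+\mu)/7 .\tag{5}$$
Also $|\zeta-\mu|\ge1/\tau$, so $\|R_\zeta\|\le\tau$.

For $\zeta\in\mathcal C$ and $\|\phi\|\le1$ we claim that
$$|1+\phi^\top R_\zeta\phi|\ge d_{|\zeta|}(\phi)/3 .\tag{6}$$
If $|\zeta|\ge14$, then (5) makes the left side at least $1/2$, while $d_{|\zeta|}\le15/14$. Otherwise $\operatorname{Re}\zeta\le|\zeta|/2$. Then $1$ and all the numbers $(\mu-\zeta)^{-1}$ lie in one sector of angle $2\pi/3$. A non-negative combination of them has modulus at least half the same combination of their moduli. Since $|\mu-\zeta|\le\mu+|\zeta|$, this gives (6).

**Interactions along the contour.** Suppose $h$ is complex-valued with $|h(\mu)|\le G/(\mu+\lambda)$ on $[0,m]$. Work in an eigenbasis of $M$, with eigenvalues $\mu_a$, and put $\Gamma=\mathbb E[\phi\phi^\top/d_\lambda(\phi)\mid S_0]$. For independent fresh features $\phi,\phi'$,
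$$\mathbb E\Big[\frac{|\phi^\top h(M)\phi'|^2}{d_\lambda(\phi)d_\lambda(\phi')}\,\Big|\,S_0\Big]=\sum_{a,b}h(\mu_a)\overline{h(\mu_b)}\,\Gamma_{ab}^2\le G^2\sum_{a,b}\frac{\Gamma_{ab}^2}{(\mu_a+\lambda)(\mu_b+\lambda)} .\tag{7}$$
By Lemma 4.3, the right side has expectation at most $G^2\omega$.

Cover $\mathcal C$ by $O(\log m)$ discs $\{|\zeta-\zeta_0|\le\lambda/14\}$ with $\zeta_0\in\mathcal C$ and $\lambda=|\zeta_0|$. A bounded number suffices in each dyadic annulus. On such a disc, $R_\zeta=\sum_{j\ge0}(\zeta-\zeta_0)^jR_{\zeta_0}^{j+1}$. By (5), inequality (7) applies to $h(\mu)=(\lambda/14)^j(\mu-\zeta_0)^{-j-1}$ with $G=7\cdot2^{-j}$. Minkowski's inequality gives
$$\mathbb E\sup_{|\zeta-\zeta_0|\le\lambda/14}\frac{|\phi^\top R_\zeta\phi'|^2}{d_\lambda(\phi)d_\lambda(\phi')}\le196\,\omega .$$

Let $X$ have the $2k$ pool features $\phi_j$ as rows. Split $I+XR_\zeta X^\top$ into its diagonal part $W_{\rm d}$ and its off-diagonal part $W_{\rm o}$. Put $Q=\operatorname{diag}(d_\lambda(\phi_j))$, using the $\lambda$ of a disc containing $\zeta$, and put $q=m^{-\varepsilon/40}$. Apply Markov's inequality to the squared Frobenius norm and sum over the discs. Outside an event of probability
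$$Ck^2\omega\,q^{-2}\log m\le Cm^{-\varepsilon/20}\log^2m,$$
we have $\|Q^{-1/2}W_{\rm o}Q^{-1/2}\|\le q$ for all $\zeta\in\mathcal C$. By (6) and $|\zeta|\le15\lambda/14$, we also have $\|Q^{1/2}W_{\rm d}^{-1}Q^{1/2}\|\le4$.

**The expansion.** Let $P$ be the diagonal matrix of membership indicators of $T$, where $|T|\le k$. For large $m$ we have $4q\le1/2$. The Woodbury identity and a Neumann series then give
$$(M_{S_0\cup T}-\zeta)^{-1}=R_\zeta-R_\zeta X^\top\sum_{l\ge0}(-1)^lPW_{\rm d}^{-1}\big(W_{\rm o}PW_{\rm d}^{-1}\big)^l\,XR_\zeta .$$
The $l$-th summand has degree at most $l+1$ in the indicators and norm at most $4(4q)^l$. The vector $b_T=\sum_{(x',y')\in S_0\cup T}y'\Phi(x')$ has degree one and norm at most $m$. The spectrum of $M_{S_0\cup T}$ lies in $[0,m]$, so
$$f_{S_0\cup T}(x)=-\frac1{2\pi i}\oint_{\mathcal C}\psi(\zeta)\,\Phi(x)^\top(M_{S_0\cup T}-\zeta)^{-1}b_T\,d\zeta .$$
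Keep the terms $l\le D-2$ and take real parts. This gives a polynomial of degree at most $D$, with error at most
$$2m\cdot3\tau\cdot\tau^2\cdot2k\cdot8(4q)^{D-1}\cdot m\le48\,m^9(4q)^{D-1}\le C(\varepsilon,A)\,m^{-A-1}.\qquad∎$$

### A.4 Proofs of Theorems 4.2(i), 4.2(ii) and 3.3

Bounded values of $m$ are covered by enlarging $C$, so assume that $m$ is large.

*Proof of Theorem 4.2(i).* Outputs are bounded by $3m^3$. Use Proposition 4.6 and Theorem 4.5, with $\theta=m^{-A}$ and margin parameter $m^{-A}/2$. The sum of the two expectations is at most $Cm^{-\varepsilon/21}$. Markov's inequality gives (1). ∎

*Proof of Theorem 4.2(ii).* In this proof put $\gamma=m^{-\varepsilon/5}/4$. Proposition 4.6 with $A=1$ makes Lemma A.1 available, with $\nu\le m^{-\varepsilon/20}(\log m)^{C(\varepsilon)}$. We convert stability under replacement into stability under deletion.

Let $S'\sim\mathcal D^{m-1}$ and let $z_0,z_1,z_2$ be fresh. Fix $|\theta|\le2$ and a sign $\varsigma$. For $j=1,2$ define
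$$\mathcal E_j:=\{\varsigma(g_{S'}(z_j)-\theta)\ge2\gamma,\ \ \varsigma(g_{S'\cup z_0}(z_j)-\theta)\le0\}.$$
These events are conditionally i.i.d. given $(S',z_0)$, so $\mathbb P(\mathcal E_1)^2\le\mathbb P(\mathcal E_1\cap\mathcal E_2)$.

On $\mathcal E_j$, put $a_j=\varsigma(g_{S'}(z_j)-\theta)-\gamma\ge\gamma$. The residual $e_j=y_j-f_{S'}(x_j)$ satisfies $|e_j|\le a_j+4\le5a_j/\gamma$. Apply Lemma A.1 twice, centred at $\theta+\varsigma\gamma$, to replace $z_0$ by $z_2$ and by $z_1$. On $\mathcal E_1\cap\mathcal E_2$, outside an event of probability $2\nu$, adding $z_2$ to $S'$ moves the output at $x_1$ by at least $a_1$. Likewise, adding $z_1$ moves the output at $x_2$ by at least $a_2$.

By the Sherman–Morrison formula, the product of these two movements has modulus $c^2|e_1e_2|$, with $c^2$ as in Section A.2. Hence $c^2\ge\gamma^2/25$. Lemma 4.3 now gives
$$\mathbb P(\mathcal E_1)\le(2\nu+25\omega/\gamma^2)^{1/2}\le Cm^{-\varepsilon/41}.$$

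Pass from $S^I$ to $S^{\{i\}}$ by Lemma A.1, and from there to $S\setminus\{i\}$ by the last bound. This proves (2) for the order-zero estimator at $\theta=4\gamma$, with $\gamma'=3\gamma$ and $\nu'\le Cm^{-\varepsilon/41}$. Lemma A.3 and Markov's inequality finish the proof. ∎

The next lemma is the standard lazy-training estimate (cf. Chizat et al., 2019).

**Lemma A.4.** *Let $w^0$ be balanced, and put $\Phi(x)=\nabla_wF_{w^0}(x)$ and $\rho=1+\sqrt{m\tau}$. Let $f_S$ be the gradient descent filter for $\Phi$. There is $C_\beta$ such that, if $C_\beta\rho^5\le\sqrt K$, then*
$$|F_S(x)-f_S(x)|\le C_\beta\rho^5/\sqrt K$$
*for all $x$ and all samples of size at most $m$.*

*Proof.* We have $F_{w^0}=0$ and $\|\Phi\|\le1$. On $[0,m]$ the filter at each step satisfies $\mu\psi(\mu)^2\le\tau$. So the linearised iterates $\bar w_t$ stay within $\sqrt{m\tau}$ of $w^0$.

The Hessian of $F_w(x)$ is block diagonal over hidden units. On the ball of radius $\rho$ about $w^0$, its norm is at most $h=O_\beta(\rho/\sqrt K)$. Choose $C_\beta$ so that $4h\rho^4\le C_\beta\rho^5/\sqrt K\le1$. On this ball, the true and linearised gradients of one example's loss differ by at most
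$$\tfrac12h\rho^2(1+h\rho)+(\rho+1)h\rho\le3h\rho^2 .$$
The linearised update is non-expansive because $\eta\le1/m$. By induction, $\|w_t-\bar w_t\|\le3m\tau h\rho^2\le3h\rho^4\le1$, and $w_t$ stays in the ball. The outputs therefore differ by at most $4h\rho^4$. ∎

*Proof of Theorem 3.3.* Here $\rho\le2m^{3/2}$, so the error in Lemma A.4 is $O_\beta(m^{-A-1})$. Thus the network rule itself satisfies the conclusion of Proposition 4.6, with a larger constant. Conclude as for Theorem 4.2(i). ∎

### A.5 Proofs of Theorems 3.4 and 4.2(iii)

We may assume $\varepsilon\le1/4$, and we put $\kappa=\varepsilon/4$. The symbols $O_P$ and $o_P$ refer to $m\to\infty$ along an arbitrary admissible sequence of parameters. This gives the stated uniformity.

**Two families.** Draw independently $b$ uniform on $[-1,1]$, $R$ uniform on $[m^{3/4+\kappa},2m^{3/4+\kappa}]$, and $u$ uniform on the unit sphere of $\mathbb R^{m-1}$. Put $\vartheta=(b,Ru)\in\mathbb R^m$. Given $\vartheta$ and a thickness $\sigma$, generate an example as follows:

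1. Draw $y$ uniform on $\{\pm1\}$ and, independently, $\xi$ uniform on $[-\sqrt3,\sqrt3]$. Set $t=y+\sigma\xi$.
2. Draw $s$ uniformly among the unit vectors with $b+Ru\cdot s=t$.

The input $x$ will be a fixed embedding of $s$. The *thin* family has $\sigma=\sigma_0:=1/m$, and the *thick* family has $\sigma=\sigma_1:=m^{-1/2+\kappa}$.

From now on $y,\xi,t\in\mathbb R^m$ denote the sample vectors. Let $Z$ be the $m\times m$ matrix with rows $(1,s_i)$, so that $Z\vartheta=t$.

**Step 1: the inverse of $Z$.** The estimates in this step hold for both families. The components of the $s_i$ orthogonal to $u$ form the matrix $\Lambda^{-1}G/\sqrt m$. Here $G$ is an $m\times(m-2)$ standard Gaussian matrix independent of $(\vartheta,y,\xi)$, and $\Lambda$ is diagonal with
$$\Lambda_{ii}=\frac{\|G_i\|}{\sqrt{m\,(1-(t_i-b)^2/R^2)}},\qquad\|\Lambda-I\|=O_P\big(\sqrt{\log m/m}\big).$$
Let the columns of $O$ be a uniformly random orthonormal basis of the two-dimensional space $\ker G^\top$. Let $V=[\mathbf 1,t]$. For any $q\in\mathbb R^m$, solving the linear system gives
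$$Z^{-1}q=\big(\alpha_0+\alpha_1b,\ \alpha_1Ru+w_q\big),$$
where $w_q\perp u$ and
$$\alpha=(O^\top\Lambda V)^{-1}O^\top\Lambda q,\qquad w_q=\sqrt m\,G^+\Lambda(q-V\alpha).$$

Multiplying the rows of $G$ and $O$ by common independent random signs preserves their law and fixes $\Lambda$. Let $a$ be any vector determined by $(\Lambda,\vartheta,y,\xi)$. Taking second moments over these signs shows that
$$\|O^\top a\|=O_P(\|a\|_\infty),\qquad\|G^+a\|=O_P(\|G^+\|_F\|a\|_\infty).$$
The inverse Wishart mean gives $\mathbb E\|G^+\|_F^2=m-2$. Also $O^\top\Lambda V=O^\top[\mathbf 1,y]+o_P(1)$. Since $O$ is a uniform frame independent of $y$, this converges in law to a $2\times2$ standard Gaussian matrix. Its inverse is therefore $O_P(1)$. We conclude that:

- the map $q\mapsto\alpha$ has norm $O_P(1)$;
- the map $q\mapsto w_q$ has Frobenius norm $O_P(m)$, and so $\|Z^{-1}\|=O_P(m)$;
- for $q=\xi$, we have $\alpha=O_P(1)$ and $\|w_\xi\|=O_P(m)$.

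We also need a lower bound on $\|w_\xi\|$. Let $j=\lceil m^\kappa\rceil$, and let $\Pi$ project onto the left singular vectors of the $j$ smallest singular values of $G$. The following statements hold with probability tending to one.

By Theorem 2.3 and interlacing, those singular values are $O(j/\sqrt m)$. For $q=\xi$, the vector $\xi-V\alpha$ lies in $\operatorname{span}(\mathbf 1,y,\xi)$ and has coefficient $1-o_P(1)$ on $\xi$. These three vectors are asymptotically orthogonal, each of norm about $\sqrt m$, so $\|\xi-V\alpha\|\ge\sqrt m/2$. The projection $\Pi$ is uniform and independent of this span, so it multiplies lengths there by at least $\frac12\sqrt{j/m}$. Since $\|\Lambda-I\|=o_P(\sqrt{j/m})$, we obtain $\|\Pi\Lambda(\xi-V\alpha)\|\ge\sqrt j/8$. Hence
$$\|w_\xi\|\ge c\,m^{1-\kappa/2}.\tag{8}$$

**Step 2: the samples are indistinguishable.** The prior density of $\vartheta$ is $\pi(\vartheta)\propto R^{-(m-2)}$ on its support. For $s$ uniform on the sphere, $b+Ru\cdot s$ has density
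$$p_\vartheta(t)\propto R^{-1}\big(1-(t-b)^2/R^2\big)^{(m-4)/2}.$$
Let $\mathbb E_{\rm unif}$ refer to independent uniform $s_i$. For non-negative test functions $\Psi$ and $g$, with $g$ supported in $[-2,2]^m$,
$$\int g(t)\,\mathbb E[\Psi(Z)\mid t]\,dt=\mathbb E_{\rm unif}\int\Psi(Z)\,\frac{\pi(\vartheta)\,g(Z\vartheta)}{\prod_ip_\vartheta((Z\vartheta)_i)}\,d\vartheta .$$
Substitute $t=Z\vartheta$. For almost every $t$, the conditional density of $Z$ relative to the uniform law is then
$$\frac{C_m\,R^2}{|\det Z|}\,\mathbf 1\{\vartheta\in\operatorname{supp}\pi\}\prod_i\Big(1-\frac{(t_i-b)^2}{R^2}\Big)^{-(m-4)/2},\qquad\vartheta=(b,Ru)=Z^{-1}t,\tag{9}$$
where $C_m$ depends only on $m$.

Draw from the thick family, and compare (9) at $t=y+\sigma_1\xi$ and at $t'=y+\sigma_0\xi$. We have $Z^{-1}t'=\vartheta-(\sigma_1-\sigma_0)Z^{-1}\xi$. By Step 1, its parameters satisfy
$$b'-b=O_P(\sigma_1),\qquad R'^2/R^2=1+O_P(\sigma_1+\sigma_1^2m^2/R^2)=1+O_P(\sigma_1).$$
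In particular it lies in the support of $\pi$ with probability tending to one. The logarithm of the product in (9) is
$$\frac{(m-4)\,\|t-b\mathbf 1\|^2}{2R^2}+O(m^2/R^4).$$
It changes by $O_P(\sigma_1m^2/R^2)+o(1)=o_P(1)$. So the likelihood ratio $\ell$ tends to one in probability. The total variation distance between the two laws of $(y,Z)$ is at most $\mathbb E(1-\ell)_+$, which tends to zero.

**Step 3: the interpolants behave differently.** Take a fresh example with variables $y_*,t_*,s_*$, and put $a_*=Z^{-\top}(1,s_*)$. The affine function interpolating values $q$ on the sample takes the value
$$a_*\cdot q=\alpha_0+\alpha_1t_*+w_q\cdot s_*$$
at $s_*$. The component of $s_*$ orthogonal to $u$ is isotropic, with norm $1-o(1)$. Step 1 therefore gives $\|a_*\|=O_P(\sqrt m)$. Since $y=t-\sigma\xi$,
$$y_*\,(a_*\cdot y)=1+o_P(1)-\sigma y_*\,(w_\xi\cdot s_*).\tag{10}$$

In the thin family the last term is $O_P(m^{-1/2})$, so the margin tends to one. In the thick family it is symmetric given $\vartheta$ and the sample. By (8) its scale is at least $cm^{\kappa/2}$, so it diverges in probability and the risk tends to $1/2$. Both conclusions survive an $o_P(1)$ change in the prediction.

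**Step 4: training finds the interpolant.** Suppose that, with probability tending to one, the kernel is within $e$ of $k_0+k_1\,s\cdot s'$ on all pairs from the sample and the fresh point. Suppose also that
$$\tau k_{\min}\ge c\,m^{2+\varepsilon},\qquad m^2\tau e\to0,\tag{11}$$
where $k_{\min}=\min(k_0,k_1)$. Let $H'$ be the true Gram matrix and let $H=Z\operatorname{diag}(k_0,k_1I)Z^\top$.

The vector $Z^{-1}y$ has intercept $O_P(1)$, component $O_P(R)$ along $u$, and remaining component $O_P(\sigma m)$. Pairing it with $Z^{-1}q$ for unit vectors $q$ gives
$$\|H^{-1}y\|=O_P\big((R^2+\sigma m^2)/k_{\min}\big)=O_P\big(m^{3/2+2\kappa}/k_{\min}\big).$$
Moreover $\|H^{-1}\|\,\|H'-H\|=O_P(m^3e/k_{\min})=o_P(1)$, so $\|H'^{-1}y\|$ obeys the same bound.

Gradient descent and ridge regression both satisfy $|\psi(\mu)|\le\tau$ and $|1-\mu\psi(\mu)|\le2/(\tau\mu)$ on $(0,m]$. The dual coefficients $\psi(H')y$ thus have norm at most $\tau\sqrt m$. The affine kernel's vector at the fresh point is $Ha_*$. Consequently
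$$f_S(x_*)=a_*^\top H'\psi(H')y+O_P(m^2\tau e).$$
Finally,
$$|a_*^\top H'\psi(H')y-a_*\cdot y|\le\frac2\tau\|a_*\|\,\|H'^{-1}y\|=O_P\big(m^{2\kappa-\varepsilon}\big)=o_P(1).$$
So $f_S(x_*)=a_*\cdot y+o_P(1)$.

**Step 5: the embeddings.** Let $e_0$ be a unit vector orthogonal to the copy of $\mathbb R^{m-1}$ containing $s$.

For Theorem 4.2(iii), take $x=(e_0+s)/\sqrt2$. Then $k_0=k_1=1/2$ and $e=0$.

For Theorem 3.4(a), use the same embedding inside $\ker U^0$, which has dimension at least $m$. All initial pre-activations vanish there. The tangent kernel is exactly $\frac{4\beta^2}{\pi c_\beta^2}\,x\cdot x'$, so (11) holds.

For Theorem 3.4(b), take $x=\sqrt{1-\varrho}\,e_0+\sqrt\varrho\,s$ with $\varrho=m^{2+\varepsilon}/\tau$. The mean tangent kernel is $\Theta(x\cdot x')$, where the formula of Williams (1997) and its derivative give
$$c_\beta^2\,\Theta(p)=\frac2\pi\arcsin\frac{2\beta^2p}{1+2\beta^2}+\frac{4\beta^2p}{\pi\sqrt{(1+2\beta^2)^2-4\beta^4p^2}} .$$
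This function is smooth on $[-1,1]$, with $\Theta(1)>0$ and $\Theta'(1)>0$. Expanding at $1-\varrho$ gives $k_{\min}\ge c\varrho$, with remainder $O(\varrho^2)$. Each entry of the actual kernel averages $K/2$ independent bounded terms. Hoeffding's inequality therefore allows $e=O(\varrho^2+\sqrt{\log m/K})$. Condition (11) follows from $\tau\ge m^7$ and $K\ge(m\tau)^6$.

In both network cases, Lemma A.4 gives $\sup_x|F_S(x)-f_S(x)|\to0$.

**Conclusion.** In the thick family the risk tends to $1/2$ in probability. Validity of $\mathcal B$ for each $\vartheta$ forces $\mathcal B\ge1/2-o(1)$ with probability at least $1-\delta-o(1)$. By Step 2 the same holds in the thin family, including when $\mathcal B$ sees an independent initialisation. There $L_{1/2}\to0$ in probability, by Steps 3 to 5. These probabilities are averages over $\vartheta$, so some fixed $\vartheta$ gives the required distribution. ∎
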